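\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\eps}{\epsilon}

\title{Geometric Exactness and Almost Everywhere Convergence\\
in Discrete Optimal Control,\\ with Application to Attitude Maneuvers on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivalence theorem is proved for discretized optimal control problems whose
terminal state is imposed exactly. The system is analytic and affine in the
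control, and the integrator is a consistent analytic one-step method with one
control value per step. For a class of problems that allows control and state
constraints, the discrete optimal costs converge for almost all data if and only
if the integrator preserves the accessibility leaves of the system. No normality,
second order condition or constraint qualification is assumed. At almost all
feasible data the error is $O(N^{-1/r}\log^2N)$, for $N$ steps and bracket length
$r$. For a rigid body with distinct principal moments, the Lie group variational
integrator meets the criterion for every analytic potential if and only if the
control is not a single torque about a principal axis. With three torques, or two
that satisfy Crouch's controllability condition, the minimum effort without
control or state constraints converges with first order for all boundary
conditions.
\end{abstract}

\section{Introduction}

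The convergence of discrete optimal control is studied for problems in which a
prescribed terminal state must be reached exactly. The motivating case is the
attitude maneuver treated by Lee, Leok and McClamroch~\cite{LLM}. They replace the
rigid body dynamics by a Lie group variational integrator on $\SO$, minimize the
control effort, and solve the discrete necessary conditions by shooting. They
attribute the success of the method to its geometric exactness. This raises two
questions. Does the discrete optimum converge to the continuous one? Which
geometric property of the integrator decides the matter?

For an initial value problem, every consistent one-step method converges. An exact
terminal condition changes this, because the discretization error has to be
removed by the control. The error may point in a direction in which the system
cannot move. Even if the system can move in all directions, the optimal trajectory
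may be abnormal, and then a small terminal error may be costly or impossible to
remove.

Error estimates for Euler and Runge--Kutta discretizations are obtained
in~\cite{DH,Hager} under coercivity and regularity conditions at the optimal
solution, and they are carried over to variational integrators in~\cite{OJM}.
Sampled controls with an exact terminal condition are treated in~\cite{BT}, under
hypotheses on the particular optimal trajectory. Such hypotheses can be avoided by
relaxing the constraints~\cite{Mord}, but the discrete problem is then no longer
the one solved in~\cite{LLM}. For quadratic costs, the value function is smooth on
an open dense subset of the interior of the attainable set~\cite{BB}; the measure
of that subset is left open there.

The benefit of symplectic integrators in optimal control is examined
in~\cite{CHV}, where an advantage is found for some problems and not for others.
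Invariants are known to make boundary constraints degenerate~\cite{GZ}, and the
computations in~\cite{Sharma} show that drift of the quaternion norm can lead a
solver to a suboptimal trajectory. These works do not give a condition that is
both necessary and sufficient for convergence.

This paper gives such a condition, for analytic control-affine systems and
analytic one-step integrators with one control value per step. We call an
integrator geometrically exact if it preserves the manifolds to which the
controlled motion is confined. Theorem~\ref{thm:main} shows that this property is
equivalent to convergence for almost all data, in the way that stability is
equivalent to convergence in the theorem of Lax and Richtmyer. An exact integrator
converges at an algebraic rate, with nothing assumed about the optimal trajectory.
An inexact integrator, of any order, overestimates the minimum effort under a
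compact control constraint on an open set of targets, by an amount that mesh
refinement does not remove.

The criterion is then applied to the integrator of~\cite{LLM}. It is exact for
every inertia and every analytic potential unless the control is a single torque
about a principal axis. The exception is real: with such a torque, and with either
of the two potentials used in~\cite{LLM}, the discrete cost can tend to infinity
at almost every reachable target. For a controllable spacecraft with two or three
unconstrained torques we prove first order convergence at all boundary conditions.

Several ideas in the proofs are borrowed. Combining Krener's construction with a
degree argument goes back to Sussmann~\cite{Suss}. Reachable cones are used to
control the boundaries of monotone sets in Carnot groups in~\cite{BL}. The
oscillating variations in the Appendix follow the second order openness arguments
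of geometric control, as used for value functions in~\cite{AL}.

Section~\ref{sec:eom} defines geometric exactness and verifies it for the rigid
body. The equivalence theorem is proved in Section~\ref{sec:opt}.
Section~\ref{sec:att} treats a spacecraft, a 3D pendulum, and the divergent case.

\section{Equations of Motion and Geometrically Exact Integrators}\label{sec:eom}

We first describe the control systems and the integrators under consideration. The
Lie group variational integrator is then examined as a member of this class.

\subsection{Control system and rigid body model}

On an analytic manifold $\X$, consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u^if_i(x),\qquad m\ge1 .
\end{equation}
The vector fields are analytic, and $f_1,\dots,f_m$ are linearly independent at
each point. We assume that solutions exist for all $t\ge0$ whenever $u$ is locally
square integrable. On the space-time $\R\times\X$, with points $z=(t,x)$, put
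\[
X_0=\partial_t+f_0,\qquad X_i=f_i,\qquad X_u=X_0+\textstyle\sum_i u^iX_i .
\]
Three standard facts are used; see~\cite{AS} for the first two and~\cite{Trelat}
for the third.

\begin{itemize}
\item[(F1)] (Nagano.) Space-time is partitioned into connected immersed analytic
submanifolds, the \emph{leaves}, whose tangent spaces are spanned by the $X_i$ and
their iterated brackets. A trajectory is a continuous curve in one leaf.
\item[(F2)] (Krener.) If the brackets of a family $\{Y_i\}$ span the tangent space
of an $n$-manifold at $z$, then for some indices the map
$s\mapsto e^{s_nY_{i_n}}\circ\cdots\circ e^{s_1Y_{i_1}}(z)$ has rank $n$ at
arbitrarily small $s\in(0,\infty)^n$.
\item[(F3)] For a smooth control-affine system, suppose that initial points
converge, inputs converge weakly in $L^2(0,T)$, and the limiting solution exists on
$[0,T]$. Then the trajectories converge uniformly.
\end{itemize}

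Since $X_0t=1$, the set $\Lf_T$ of points of a leaf $\Lf$ with $t=T$ is a
hypersurface of $\Lf$. We write $r(z)$ for the least integer $r\ge2$ such that
brackets of length at most $r$ span $T_z\Lf$. Null sets in $\Lf$ are those of
Lebesgue measure in its charts. By (F2), the points reachable from a given point
have nonempty interior in its leaf.

The rigid body of~\cite{LLM} is the system on $\SO\times\R^3$ given by
\begin{equation}\label{eq:rb}
\dot R=RS(\Omega),\qquad \dot\Pi=\Pi\times\Omega+M(R)+Bu,\qquad \Omega=J^{-1}\Pi .
\end{equation}
Here $S(a)b=a\times b$, the inertia matrix $J$ is symmetric and positive definite,
and $B\in\R^{3\times m}$ has rank $m$. The moment $M$ comes from an analytic
potential $U$ on $\SO$, so that $\dot U=-\Omega\cdot M$. Solutions exist for all
time because $\frac{d}{dt}|\Pi|\le|M|+|Bu|$. We put $q(w)=w\times J^{-1}w$.

\subsection{Geometrically exact integrators}

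An \emph{integrator} is an analytic map $\Psi(x,h,v)\in\X$, defined near
$\X\times\{0\}$ in $\X\times\R^{1+m}$, such that
\[
\Psi=x,\qquad \partial_h\Psi=f_0(x),\qquad \partial_{v^i}\Psi=f_i(x)
\qquad\text{at }(h,v)=0 .
\]
The discrete dynamics are $x_{k+1}=\Psi(x_k,h,hu_{k+1})$. Runge--Kutta, Lie group
and splitting methods have this form when the input is held constant over each
step. The integrator is of \emph{impulse type} if
$\Psi(x,h,v)=\exp(\sum_i v^if_i)\,\Psi(x,h,0)$. Let
$\hat\Psi(t,x,h,v)=(t+h,\Psi(x,h,v))$.

\begin{definition}
An integrator is \emph{geometrically exact} if, for every leaf $\Lf$, the map
$\hat\Psi$ sends a neighborhood of $\Lf\times\{0\}$ in $\Lf\times\R^{1+m}$
continuously into $\Lf$.
\end{definition}

The restricted map is then analytic. The condition is automatic on open leaves. On
the others it requires the preservation of whatever the control cannot change,
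such as the group constraint or an unactuated momentum. The time-one flow of
$hf_0+\sum v^if_i$ is always exact.

\subsection{Lie group variational integrator}

With $J_d=\frac12\mathrm{tr}[J]I_{3\times3}-J$, the integrator of~\cite{LLM} is
\begin{equation}\label{eq:lgvi}
hS(\Pi_k)=F_kJ_d-J_dF_k^T,\qquad R_{k+1}=R_kF_k,\qquad
\Pi_{k+1}=F_k^T\Pi_k+hM(R_{k+1})+hBu_{k+1}.
\end{equation}
For $F=e^{S(\varphi)}$ the first equation reads
$h\Pi=J\varphi+\frac12\varphi\times J\varphi+O(|\varphi|^3)$. We always take the
solution near the identity, which is analytic in $h\Pi$. Then~\eqref{eq:lgvi} is an
integrator of impulse type, and
\begin{equation}\label{eq:phi}
\varphi=h\Omega+\tfrac12h^2J^{-1}(\Pi\times\Omega)+O(h^3).
\end{equation}

The map $\Pi\mapsto\tilde\Pi=F^T\Pi$ preserves $|\Pi|^2$ and $\Pi^TJ^{-1}\Pi$, as
shown by Moser and Veselov~\cite{MV}. We recall the argument. For every $\lambda$,
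\begin{align*}
(F+\lambda J_d)(F^T-\lambda J_d)&=I_{3\times3}-\lambda^2J_d^2-\lambda hS(\Pi),\\
(F^T-\lambda J_d)(F+\lambda J_d)&=I_{3\times3}-\lambda^2J_d^2-\lambda hS(\tilde\Pi).
\end{align*}
The determinants agree, and $\det(A+S(x))=\det A+x^TAx$ for symmetric $A$. So
$|\Pi|^2$ and $\Pi^TJ_d^2\Pi$ are preserved. Finally, $J_d^2-(\det J)J^{-1}$ is a
multiple of the identity.

\begin{proposition}\label{prop:exact}
Unless $m=1$ and $B$ is an eigenvector of $J$, the integrator~\eqref{eq:lgvi} is
geometrically exact for every analytic potential.
\end{proposition}

\begin{proof}
Let $\mathfrak g$ be the Lie algebra generated by $X_0,\dots,X_m$. Write $\xi^L$
for the field $\dot R=RS(\xi)$, and put $K_w=w\cdot\partial_\Pi$. Then
\[
Z_w:=[K_w,X_0]=(J^{-1}w)^L+(w\times J^{-1}\Pi+\Pi\times J^{-1}w)\cdot\partial_\Pi,
\qquad [K_w,Z_w]=2K_{q(w)} .
\]
The subspace $\mathcal W=\{w:K_w\in\mathfrak g\}$ therefore contains the range of
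$B$ and is mapped into itself by $q$. The vector $q(w)$ is orthogonal to $w$, and
it is nonzero unless $w$ lies on a principal axis. Hence $\dim\mathcal W\ge2$. If
$\mathcal W=\R^3$, the fields $X_0,K_w,Z_w$ span everywhere, and there is nothing
to prove.

Suppose that $\mathcal W=\nu^\perp$ with $|\nu|=1$. Then
$(\nu\times w)\cdot J^{-1}w=0$ for all $w\perp\nu$, so
\[
J^{-1}=\alpha I_{3\times3}+\nu b^T+b\nu^T
\]
for some $\alpha\in\R$ and $b\in\R^3$. With $p=\nu\cdot\Pi$ and
$b^\perp=b\times\nu$,
\[
X_0p=p\,b^\perp\cdot\Pi+\nu\cdot M,\qquad Z_wp=p\,b^\perp\cdot w\quad(w\perp\nu).
\]
Under $(t,R,\Pi)\mapsto(t,R,p)$, the field $Z_w$ projects to
$(J^{-1}w)^L+(b^\perp\cdot w)\,p\,\partial_p$. The last terms drop out of all
brackets of these projections, and the brackets of length two and three span the
fields $\xi^L$. So $\mathfrak g$ contains, for each $\xi$, a field $Q_\xi$ that
projects to $\xi^L$. The field $X_0$, two fields $K_w$ and three fields $Q_\xi$ are
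independent everywhere.

Let $\Lf$ be a leaf that is not open. These six fields span its tangent spaces.
Hence any field of $\mathfrak g$ that annihilates $t$ also annihilates $p$ on
$\Lf$. Applied to $Z_w$, this gives $p\,b^\perp=0$, and so $X_0p=\nu\cdot M$ on
$\Lf$. Applied to $[Q_\xi,X_0]$, it then gives $\xi^L(\nu\cdot M)=0$ on $\Lf$. The
leaf projects onto an open subset of $\SO$, so $\nu\cdot M$ is constant by
analyticity. It is zero, because $M$ vanishes at a maximum of $U$. Thus $\Lf$ is
an open subset of a level set $\{p=p_0\}$ with $p_0b^\perp=0$.

The terms $hM$ and $hBu$ in~\eqref{eq:lgvi} are orthogonal to $\nu$. It remains to
show that $\tilde p=\nu\cdot\tilde\Pi$ equals $p_0$ on that level set. If $b=0$,
then $J_d$ is scalar, $F$ commutes with $S(\Pi)$, and $\tilde\Pi=\Pi$. Otherwise we
use the two invariants above, which give
$\tilde p\,(b\cdot\tilde\Pi)=p\,(b\cdot\Pi)$. If $b^\perp=0$, this says
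$\tilde p^2=p^2$, and $\tilde p=p$ by analyticity. If $b^\perp\ne0$, then $p_0=0$.
The analytic function $b\cdot\tilde\Pi$ of $(h,\Pi)$ does not vanish identically on
$\{p=0\}$, so $\tilde p=0$ there.
\end{proof}

\section{Convergence of Discrete Optimal Control}\label{sec:opt}

We state the continuous and discrete problems and prove that geometric exactness
is equivalent to convergence. A consequence for the shooting method is drawn at
the end.

\subsection{Problem formulation}

Let $\U\subset\R^m$ be closed and convex with nonempty interior. Let
$\kappa:\R^m\to[0,\infty)$ be convex, with $|u|^2\le C(1+\kappa(u))$ on $\U$; this
bound is automatic for compact $\U$. Let $\ell:\X\to[0,\infty)$ and $g:\X\to\R$ be
locally Lipschitz. Fix $x_0$, and let $\Lf$ be the leaf through $(0,x_0)$. For
$z=(T,y)\in\Lf$ with $T>0$, and $\beta\in\R$, define
\begin{gather*}
V(z,\beta)=\inf\ \Jc,\qquad \Jc=\int_0^T\big(\kappa(u)+\ell(x)\big)\,dt,\\
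\text{subject to \eqref{eq:sys}},\quad u(t)\in\U,\quad g(x(t))\le\beta,\quad
x(0)=x_0,\quad x(T)=y .
\end{gather*}
With $h=T/N$, the discrete problem is
\begin{gather*}
V_N(z,\beta)=\inf\ \Jc_N,\qquad
\Jc_N=h\sum_{k=0}^{N-1}\big(\kappa(u_{k+1})+\ell(x_k)\big),\\
\text{subject to }x_{k+1}=\Psi(x_k,h,hu_{k+1}),\quad u_k\in\U,\quad
g(x_k)\le\beta,\quad x_N=y .
\end{gather*}
An infimum over the empty set is $+\infty$. The \emph{minimum effort problem} has
$\kappa=\frac12|u|^2$, $\ell=0$, and no state constraint; formally $g=0$ and
$\beta>0$. For the rigid body with $\U=\R^m$ it is the problem of~\cite{LLM}.

The integrator is called \emph{convergent} for a problem if, for every $x_0$, we
have $V_N\to V$ at almost every $(z,\beta)\in\Lf\times\R$ with $T>0$.

\begin{theorem}\label{thm:main}
For the system~\eqref{eq:sys} and an integrator $\Psi$, the following are
equivalent.
\begin{itemize}
\item[(a)] $\Psi$ is geometrically exact.
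\item[(b)] $\Psi$ is convergent for every choice of $\U,\kappa,\ell,g$.
\item[(c)] $\Psi$ is convergent for the minimum effort problem with some compact
$\U$.
\end{itemize}
If $\Psi$ is of impulse type, they are also equivalent to
\begin{itemize}
\item[(d)] $\Psi$ is convergent for the minimum effort problem with $\U=\R^m$.
\end{itemize}
If (a) holds, then for every $x_0$ and almost every $(z,\beta)$ with $V<\infty$
there is a constant $C$, depending on these data, such that for all large $N$
\begin{equation}\label{eq:rate}
|V_N-V|\le C\,N^{-1/r(z)}\log^2N .
\end{equation}
At such data, discrete minimizers exist for large $N$. Every sequence of them has
a subsequence that converges to a continuous minimizer, uniformly in the state and
weakly in $L^2$ in the input. The inputs converge strongly if
$\kappa=\frac12|u|^2$.

If (a) fails, consider the minimum effort problem with any compact $\U$, or with
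$\U=\R^m$ if $\Psi$ is of impulse type. There are $x_0$, $\rho>0$ and a nonempty
open subset of $\Lf$ on which $V<\infty$ and
\begin{equation}\label{eq:gap}
V_N\ge V+\rho T\qquad\text{for every }N .
\end{equation}
\end{theorem}

Clearly (b) implies (c) and (d). The next two subsections prove the rest.

\subsection{Sufficiency of geometric exactness}

Let $\Psi$ be exact. We embed $\Lf$ as a closed submanifold of a Euclidean space
and measure distances there. By (F3) and weak compactness, trajectories with
bounded initial point, duration and $L^2$ input norm stay in a compact subset of
$\Lf$. The integral of $\kappa(u)$ is weakly lower semicontinuous and controls
$\|u\|_{L^2}$. Hence $V$ is attained where it is finite, and it is lower
semicontinuous in $(z,\beta)$.

\begin{lemma}\label{lem:acc}
Let the initial point in $\Lf$, the duration $Nh$ and $\|u\|_{L^2}$ be bounded.
Drive the integrator with the averages of $u$ over the steps. For small $h$ the
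points $z_k=(kh,x_k)$ are defined and lie in $\Lf$, and
\[
|z_k-z(kh)|\le Ch,\qquad |z(t)-z_k|\le C\sqrt h\quad(kh\le t\le kh+h),\qquad
\Jc_N\le\Jc+Ch .
\]
If $u$ is constant on each step, then also $\Jc\le\Jc_N+Ch$. The constant $C$ and
the threshold for $h$ are uniform over these data.
\end{lemma}

\begin{proof}
Put $a_k=h+\int_{kh}^{kh+h}|u|\,dt$. The Cauchy--Schwarz inequality gives
$\max a_k=O(\sqrt h)$, $\sum a_k=O(1)$ and $\sum a_k^2=O(h)$. On a compact
neighborhood of the continuous trajectories, the step
$\hat\Psi(\cdot,h,hu_{k+1})$ maps into $\Lf$ with Lipschitz constant at most
$1+Ca_k$. Both its value at $z(kh)$ and the point $z(kh+h)$ are equal to
\[
z(kh)+hX_{u_{k+1}}(z(kh))+O(a_k^2).
\]
The discrete Gronwall inequality gives the first bound, and it keeps $z_k$ in the
neighborhood. On the $k$th step we then have $|z(t)-z_k|\le Ca_k$. This gives the
second bound and shows that the two $\ell$ terms differ by $O(h)$. Jensen's
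inequality handles $\kappa$.
\end{proof}

The terminal error will be removed by a short maneuver. Choose $m+1$ affinely
independent points $u\in\U$, and let $Y_0,\dots,Y_m$ be the corresponding fields
$X_u$. They have the same linear span as $X_0,\dots,X_m$. With $n=\dim\Lf$, a
\emph{word} is a family of maps
\[
\Gamma_s=e^{s_nY_{i_n}}\circ\cdots\circ e^{s_1Y_{i_1}},\qquad s\in(0,\infty)^n .
\]
Each $\Gamma_s$ is realized by a piecewise constant input with values in $\U$.

\begin{lemma}\label{lem:word}
Let $z\in\Lf$ and $r=r(z)$. There are words $\Gamma,\Gamma'$, positive rational
vectors $s,s'$ and $c_0>0$ such that the following holds for all small $\eps$ and
all $z'\in\Lf$ with $|z'-z|\le c_0\eps^r$.
\begin{itemize}
\item[(i)] $z'=\Gamma_\sigma(\Gamma_{\eps s}^{-1}z)$, where $\sigma$ depends
continuously on $z'$ and $0<\sigma_j\le2\eps s_j$.
\item[(ii)] $\Gamma'_{\sigma'}(z')=\Gamma'_{\eps s'}(z)$ for some $\sigma'$ with
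$0<\sigma'_j\le2\eps s'_j$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the nilpotent approximation at $z$, in the following
form~\cite[Ch.~2]{Jean}. There are coordinates centered at $z$, with weights
between $1$ and $r$ and associated dilations $\delta_\eps$, such that
$\eps(\delta_\eps^{-1})_*Y_i\to\hat Y_i$ in $C^\infty_{\rm loc}$ and the brackets
of the $\hat Y_i$ span at $0$. No regularity of the point $z$ is needed.

Apply (F2) to the fields $-\hat Y_i$. It gives a word $\hat\Gamma$ in the
$\hat Y_i$ such that $s\mapsto\hat\Gamma_s^{-1}(0)$ has rank $n$ at some positive
$s$. This condition is open, so we take $s$ rational. Differentiating
$\hat\Gamma_s(\hat\Gamma_s^{-1}(0))=0$ shows that
$\sigma\mapsto\hat\Gamma_\sigma(\hat\Gamma_s^{-1}(0))$ has rank $n$ at $\sigma=s$.
Let $\Gamma$ be the same word in the $Y_i$. The maps
\[
\sigma\mapsto\delta_\eps^{-1}\,\Gamma_{\eps\sigma}(\Gamma_{\eps s}^{-1}z)
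\]
send $s$ to $0$, and they converge to the preceding map in $C^1$ near $s$. By the
inverse function theorem they have continuous inverses, with values near $s$, on a
ball about $0$ that does not depend on $\eps$. The image of this ball under
$\delta_\eps$ contains a ball of radius $c_0\eps^r$. This proves (i). To get (ii),
apply (i) to the fields $-Y_i$ and invert the resulting word.
\end{proof}

The function $V$ may be discontinuous. However, appending a word raises the cost
very little, and this one-sided bound yields a two-sided bound almost everywhere.
Let
\[
\mathcal O=\{(t,x,\beta)\in\Lf\times\R:\ t>0,\ g(x)<\beta\}.
\]

\begin{lemma}\label{lem:mono}
Fix $c>0$, a word $\Gamma$ and a positive vector $s$. Put $W=\min(V,c)$ and
$\Theta_\eps(z,\beta)=(\Gamma_{\eps s}z,\beta+\eps)$. For almost every
$\bar z\in\mathcal O$ there is $C$ such that, for all large $j$,
\[
|W(\Theta_\eps^{\pm1}\bar z)-W(\bar z)|\le Cj^2\eps,\qquad \eps=2^{-j}.
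\]
\end{lemma}

\begin{proof}
On a compact subset of $\mathcal O$ and for small $\eps$, the word can be appended
to any admissible trajectory without violating the state constraint. Hence
$W\circ\Theta_\eps\le W+C\eps$, and the functions
\[
D_\eps^+=W-W\circ\Theta_\eps+C\eps,\qquad
D_\eps^-=W\circ\Theta_\eps^{-1}-W+C\eps
\]
are nonnegative there. Let $\chi\ge0$ be smooth, with compact support in a chart of
$\mathcal O$. The function $W$ is bounded and Borel, and $\Theta_\eps^{\pm1}$ is
within $O(\eps)$ of the identity in $C^1$. A change of variables gives
$\int\chi\,W\circ\Theta_\eps^{\pm1}=\int\chi W+O(\eps)$. So
$\int\chi D_\eps^\pm=O(\eps)$. The series $\sum_j j^{-2}2^j\chi D^\pm_{2^{-j}}$,
taken over large $j$, thus has finite integral and converges almost everywhere.
\end{proof}

\begin{proof}[Proof that (a) implies (b) and~\eqref{eq:rate}]
Write $\bar z=(z,\beta)$ and $z=(T,y)$. Regard an admissible discrete input of
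bounded cost as a piecewise constant input for~\eqref{eq:sys}. By
Lemma~\ref{lem:acc}, it leads to a point $z'$ with
\begin{equation}\label{eq:back}
|z'-z|\le C_1h,\qquad g(x(t))\le\beta+C_1\sqrt h,\qquad \Jc\le\Jc_N+C_1h .
\end{equation}
Lower semicontinuity then gives $\liminf V_N\ge V$ at all data. This settles the
case $V=\infty$.

Let $V(\bar z)<\infty$. The set $\{g(y)=\beta\}$ is null, so we may assume
$\bar z\in\mathcal O$. We also discard the null sets of Lemma~\ref{lem:mono} for
all integers $c$, all words and all rational $s$. Fix an integer $c>V(\bar z)+1$
and the data of Lemma~\ref{lem:word} at $z$. Let $\eps=2^{-j}$ be the smallest
number of this form with $\eps^r\ge Ah$, where $A$ is a large constant. Then
\[
\eps=O(h^{1/r}),\qquad j=O(\log N),\qquad \sqrt h\le A^{-1/2}\eps ,
\]
the last because $r\ge2$. For large $N$ all inputs below obey an $L^2$ bound
independent of $A$. So the constant $C_1$ from Lemma~\ref{lem:acc} does not depend
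on $A$.

\emph{Upper bound.} By Lemma~\ref{lem:mono}, for large $N$,
\[
V(\Gamma_{\eps s}^{-1}z,\beta-\eps)\le V(\bar z)+Cj^2\eps .
\]
Take a minimizer for these data. In a fixed chart of $\Lf_T$, let $\mathcal B$ be
the closed ball about $z$ of radius $c_1\eps^r$, with $c_1$ small enough for
Lemma~\ref{lem:word} to apply. For $z'\in\mathcal B$, append the word of
Lemma~\ref{lem:word}(i). The resulting input has duration exactly $T$, leads to
$z'$, and depends continuously on $z'$ in $L^2$. Its cost is at most
$V(\bar z)+Cj^2\eps$. It satisfies $g\le\beta-\eps$, because the appended part
stays within $O(\eps)$ of $z$ and $g(y)<\beta$.

Drive the integrator with the step averages of this input, which lie in $\U$. Let
$E_N(z')$ be the terminal point. \emph{By geometric exactness, $E_N(z')$ lies in
$\Lf_T$.} The map $E_N$ is continuous, and $|E_N(z')-z'|\le C_1h$. For large $A$ we
have $g(x_k)\le\beta$, and $z'\mapsto z+z'-E_N(z')$ maps $\mathcal B$ into itself.
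A Brouwer fixed point satisfies $E_N(z')=z$. Hence
$V_N(\bar z)\le V(\bar z)+Cj^2\eps$.

\emph{Lower bound.} Take an admissible discrete input with $\Jc_N\le V_N+h$. For
large $A$, \eqref{eq:back} gives $|z'-z|\le c_0\eps^r$ and $g\le\beta+\eps$.
Append the word of Lemma~\ref{lem:word}(ii). This shows that
\[
V(\Gamma'_{\eps s'}z,\beta+\eps)\le V_N(\bar z)+C\eps .
\]
By Lemma~\ref{lem:mono}, the left side is at least $V(\bar z)-Cj^2\eps$. The two
bounds prove~\eqref{eq:rate}.

For large $N$, Lemma~\ref{lem:acc} shows that the admissible discrete inputs with
$\Jc_N\le c$ form a compact set, so minimizers exist. They are bounded in $L^2$. By
(F3) and~\eqref{eq:back}, any weak limit is admissible, and the states converge
uniformly. The limit is optimal because $V_N\to V$. If $\kappa=\frac12|u|^2$, the
$L^2$ norms also converge, so the convergence is strong.
\end{proof}

\subsection{Necessity of geometric exactness}

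The leading error across a leaf acts as an extra integral constraint on the
control. This constraint does not weaken as $h\to0$.

\begin{proof}[Proof of~\eqref{eq:gap}]
Suppose that $\Psi$ is not exact. Then there are local analytic coordinates
$(\xi,\eta)$ of space-time with two properties. The set $P=\{\eta=0\}$ is a
connected open piece of a leaf, and $\eta\circ\hat\Psi$ does not vanish identically
for points of $P$ and small $(h,v)$. Let $d$ be the lowest degree in $(h,v)$ that
occurs in its Taylor expansion along $P$. Consistency gives $d\ge2$. At $v=hu$,
write the terms of degree $d$ as $h^d\mathcal E(\xi,u)$. The function $\mathcal E$
is a polynomial in $u$ and is not identically zero. Choose $z_0=(\xi_0,0)\in P$ and
$\bar u$ in the interior of $\U$ with $\mathcal E(\xi_0,\bar u)\ne0$. After a time
translation, $z_0=(0,x_0)$.

For points near $z_0$, $u\in\U$ and small $a=h(1+|u|)$, we claim that
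\begin{equation}\label{eq:defect}
\eta\big(\hat\Psi(\xi,\eta,h,hu)\big)
=\eta+O(a|\eta|)+h^d\big(\mathcal E(\xi,u)+O(a)\big).
\end{equation}
Indeed, $\partial_\eta(\eta\circ\hat\Psi)$ is the identity up to $O(a)$, so it
suffices to treat $\eta=0$. For compact $\U$ this is Taylor's formula. For an
integrator of impulse type, the flow $\exp(\sum v^iX_i)$ locally preserves $P$, so
it changes $\eta$ by $O(|v||\eta|)$. Hence $\mathcal E$ is independent of $u$,
and~\eqref{eq:defect} holds for all $u$. In both cases $\mathcal E$ is bounded and
Lipschitz for $\xi$ near $\xi_0$ and $u\in\U$.

Let $\rho>0$ be small. Consider the points $(T,y)$ with $0<T<\rho$ that are reached
from $z_0$ by inputs with $|u-\bar u|\le\rho$. They lie in $P$, and by (F2) they
contain an open subset of the leaf. At these points, in a chart of $\X$,
\begin{equation}\label{eq:short}
V\le\tfrac12T(|\bar u|+\rho)^2,\qquad y-x_0=Tf(x_0,\bar u)+O(\rho T).
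\end{equation}
Here and below the implied constants are independent of $\rho$, $N$, $T$ and $y$.

Suppose that an admissible discrete input has $\Jc_N\le V+\rho T$. Let
$\langle\cdot\rangle$ denote the mean over the $N$ steps, and put
$a_k=h(1+|u_k|)$. Then $\langle|u|^2\rangle\le|\bar u|^2+O(\rho)$, so
$\sum a_k=O(T)$. The discrete trajectory stays within $O(T)$ of $z_0$, and
\[
y-x_0=Tf(x_0,\langle u\rangle)+O(T^2).
\]
Since $f_1,\dots,f_m$ are independent, comparison with~\eqref{eq:short} gives
$\langle u\rangle=\bar u+O(\rho)$. Therefore
\[
\langle|u-\bar u|^2\rangle
=\langle|u|^2\rangle-2\bar u\cdot\langle u\rangle+|\bar u|^2=O(\rho).
\]
Starting from $\eta_0=0$, \eqref{eq:defect} first gives $\eta_k=O(Th^{d-1})$.
Summing~\eqref{eq:defect} then gives
\begin{equation}\label{eq:miss}
\eta_N=Th^{d-1}\big(\mathcal E(\xi_0,\bar u)+O(\sqrt\rho)\big).
\end{equation}
For small $\rho$ this is not zero. But $x_N=y$ and $(T,y)\in P$ require
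$\eta_N=0$. This contradiction proves~\eqref{eq:gap}. Thus (c) implies (a), and so
does (d) for impulse type, which completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Two point boundary value problem}

The necessary conditions of~\cite{LLM} consist of~\eqref{eq:lgvi} and
\begin{equation}\label{eq:nc}
u_{k+1}=-B^T\lambda_k^2,\qquad \lambda_k=A_{k+1}^T\lambda_{k+1},\qquad
\lambda_k=(\lambda_k^1,\lambda_k^2)\in\R^6,
\end{equation}
where $A_k$ is the linearization of the $k$th step. They define a shooting map
$\lambda_0\mapsto x_N$, whose derivative is the sensitivity matrix $\Phi_{12}$.
These conditions presuppose a normal extremal. The next result justifies them
almost everywhere, even if the continuous minimizer is abnormal.

\begin{corollary}\label{cor:shoot}
Consider the minimum effort problem for~\eqref{eq:rb} with $\U=\R^m$, under the
hypothesis of Proposition~\ref{prop:exact}. For every $x_0$, almost every reachable
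$(T,y)$ and all large $N$, each discrete minimizer satisfies~\eqref{eq:nc} for some
$\lambda_0$, and at this $\lambda_0$ the matrix $\Phi_{12}$ has rank $\dim\Lf_T$.
These minimizers converge as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
For each $N$, exactness makes $(T,u_1,\dots,u_N)\mapsto(T,x_N)$ a smooth map into
$\Lf$. For large $N$ its open domain contains the minimizers, and the matrices
$A_k$ are invertible along them. By Sard's theorem, almost every point of $\Lf$ is
a regular value for all $N$. At a regular value the derivative in $u$ maps onto the
tangent space of $\Lf_T$. The Lagrange multiplier rule gives a terminal covector
$\lambda_{N-1}$, and transporting it backwards gives~\eqref{eq:nc}. Now apply
Sard's theorem to the maps $(T,\lambda_0)\mapsto(T,x_N)\in\Lf$.
\end{proof}

In particular, if the leaf is open then $\Phi_{12}$ is invertible, and Newton's
method converges locally and quadratically to each global discrete minimizer. The
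size of its basin is not estimated here.

\section{Attitude Maneuvers}\label{sec:att}

Three cases of the rigid body are examined. In the first three subsections the
integrator is~\eqref{eq:lgvi}, and the problem is minimum effort with $\U=\R^m$.

\subsection{Spacecraft with two or three torques}

Assume that $m=3$, or that $B$ has range $\nu^\perp$, with $|\nu|=1$, and
\begin{equation}\label{eq:crouch}
\nu\cdot q(w)\ne0\quad\text{for some }w\perp\nu .
\end{equation}
This is Crouch's condition for controllability of the free body with two
torques~\cite{Crouch}. In both cases there is a single leaf. We now obtain the
order of the integrator, with no exceptional set.

\begin{theorem}\label{thm:two}
Under this assumption, for every analytic potential and every $T>0$, the minimum
effort $V$ is finite for all boundary conditions $(x_0,y)$. On each compact set of
boundary conditions, $|V_N-V|\le Ch$ for all large $N$.
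\end{theorem}

Let $E(u)$ be the state at time $T$. Near a state $(R,\Pi)$ we use the coordinates
$(\zeta,\delta\Pi)\in\R^6$ of the point $(Re^{S(\zeta)},\Pi+\delta\Pi)$. The
following lemma is proved in the Appendix.

\begin{lemma}\label{lem:open}
Fix $T$, and let $x_0$ and $\|u\|_{L^2}$ be bounded. There are uniform constants
$C,\delta_0$ with the following property. For $0<\delta\le\delta_0$ there is a
family of inputs $u_a$, continuous in $L^2$ with respect to $a$ in the closed unit
ball of $\R^6$, such that in the coordinates centered at $E(u)$
\[
|E(u_a)-\delta a|\le\delta/2,\qquad \Jc(u_a)\le\Jc(u)+C\delta .
\]
Moreover, from any state, the states reachable at any given positive time are
dense.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $|y|\le\delta/2$ in these coordinates, then $a\mapsto a-(E(u_a)-y)/\delta$ maps
the unit ball into itself. By Brouwer's theorem,
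\begin{equation}\label{eq:corr}
\text{$y$ is reached with cost at most $\Jc(u)+C\delta$.}
\end{equation}
So the set reachable at a fixed time is open. The equations~\eqref{eq:rb} are
reversible under $(t,\Pi)\mapsto(-t,-\Pi)$. Hence the set of states that can be
steered to $y$ in time $T/2$ is open and nonempty. It meets the dense set reachable
from $x_0$ at time $T/2$, and so $V<\infty$. By~\eqref{eq:corr} and continuous
dependence on $x_0$, the function $V$ is locally bounded.

Let $u$ be optimal, and take $\delta=C_2h$ with $C_2$ large. Drive the integrator
with the step averages of $u_a$. By Lemma~\ref{lem:acc}, the terminal state
$E_N(a)$ satisfies $|E_N(a)-\delta a|\le\delta$ in the coordinates centered at $y$.
A fixed point of $a\mapsto a-E_N(a)/\delta$ is an admissible discrete solution, so
$V_N\le V+Ch$.

Conversely, let $u$ be a discrete minimizer, regarded as a piecewise constant
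input. By Lemma~\ref{lem:acc}, $y$ is within $\delta/2$ of $E(u)$.
Then~\eqref{eq:corr} gives $V\le V_N+Ch$. All constants are uniform on compact
sets.
\end{proof}

\subsection{3D Pendulum}

The axially symmetric pendulum has
\begin{equation}\label{eq:pend}
J=\mathrm{diag}[J_1,J_1,J_3],\qquad U=-\mu\,e_3^T\gamma,\qquad
M=\mu\,e_3\times\gamma,
\end{equation}
where $\gamma=R^Te_3$ and $\mu>0$. In~\cite{LLM} the range of $B$ is $e_3^\perp$.
Then $\Pi_3$ is conserved and~\eqref{eq:crouch} fails, but
Proposition~\ref{prop:exact} applies. The two pendulum maneuvers computed there
are covered by the following statement.

\begin{corollary}
For this pendulum with two transverse torques, every maneuver from rest to rest
between distinct attitudes has $V<\infty$ and $V_N=V+O(h)$.
\end{corollary}

\begin{proof}
The leaf is $\{\Pi_3=0\}$. Successive rotations about the body axes $e_1,e_2,e_1$
reach any attitude, so $V<\infty$. The optimal inputs form a weakly compact set of
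constant norm, which is therefore compact in $L^2$.

Along an optimal trajectory, $\delta\Pi$ can be any $H^1$ function with values in
$e_3^\perp$ that vanishes at $t=0$, and $\frac{d}{dt}(R\zeta)=R\,\delta\Pi/J_1$. So
$DE$ maps onto the tangent space of $\Lf_T$ unless the axis $Re_3$ is constant. A
constant axis, together with $\Pi_3=0$, would make $R$ constant, which is excluded.

Hence the estimates of Lemma~\ref{lem:open} hold in $\Lf_T$, with $a\in\R^5$ and
$u_a-u$ linear in $a$, uniformly on a neighborhood of the optimal inputs. The upper
bound follows as in Theorem~\ref{thm:two}. It implies that the discrete minimizers
eventually lie in this neighborhood, and the lower bound then follows in the same
way.
\end{proof}

\subsection{A single torque about a principal axis}

Now let $J=\mathrm{diag}[J_1,J_2,J_3]$ with $J_3\notin\{J_1,J_2\}$, and let
$B=e_3$. We take either the pendulum~\eqref{eq:pend}, for which $J_1=J_2$, or the
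gravity gradient potential
\begin{equation}\label{eq:gg}
U=\tfrac12\mu\,\gamma^TJ\gamma,\qquad M=\mu\,\gamma\times J\gamma ,\qquad \mu>0.
\end{equation}
Put $\Delta=J^{-1}-J_3^{-1}I_{3\times3}$ and $G(R,\Pi)=\Pi^T\Delta M(R)$. Note that
$\Delta e_3=0$.

\begin{theorem}\label{thm:div}
For either potential, $V_N\to\infty$ at every reachable $(T,y)$ with
$G(y)\ne G(x_0)$. If $x_0$ is a state of rest with $M^T\Delta M\ne0$, this applies
to almost every reachable $(T,y)$. Such initial states exist.
\end{theorem}

\begin{proof}
Define $\mathcal P=(1-J_1/J_3)U$ for~\eqref{eq:pend}, and
$\mathcal P=U+\frac12\mu J_1J_2\,\gamma^TJ^{-1}\gamma$ for~\eqref{eq:gg}. Along any
motion with $\dot R=RS(J^{-1}\Pi)$ we have $\dot{\mathcal P}=-G$. In the first case
this follows from $M_3=0$. In the second it follows from
$\dot\gamma=\gamma\times\Omega$ and
\[
\Pi\cdot M=\mu\det J\;\Omega\cdot(J^{-1}\gamma\times\gamma)
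=\frac{d}{dt}\Big(\tfrac12\mu\det J\;\gamma^TJ^{-1}\gamma\Big),
\]
which is the classical integral of Clebsch. Consequently
$H=\frac12\Pi^T\Delta\Pi+\mathcal P(R)$ is conserved for every input, and
$H(y)=H(x_0)$ at every reachable target.

Consider discrete trajectories of bounded cost. Their momenta are bounded, since
$|F_k^T\Pi_k|=|\Pi_k|$. Let $\tilde\Pi_k=F_k^T\Pi_k$. The invariants of Moser and
Veselov give $\tilde\Pi_k^T\Delta\tilde\Pi_k=\Pi_k^T\Delta\Pi_k$. Since
$\Delta e_3=0$, it follows that
\[
\tfrac12\Pi_{k+1}^T\Delta\Pi_{k+1}-\tfrac12\Pi_k^T\Delta\Pi_k
=\tfrac h2\big(G(x_{k+1})+G(R_{k+1},\tilde\Pi_k)\big).
\]
By~\eqref{eq:phi}, the torque-free motion from $x_k$ reaches $R_{k+1}$ up to
$O(h^3)$, and $\tilde\Pi_k$ up to $O(h^2)$. The trapezoidal rule along this motion
gives
\[
\mathcal P(R_{k+1})-\mathcal P(R_k)
=-\tfrac h2\big(G(x_k)+G(R_{k+1},\tilde\Pi_k)\big)+O(h^3).
\]
Adding the two identities and summing over $k$, we obtain
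\[
H(x_N)-H(x_0)=\tfrac h2\big(G(x_N)-G(x_0)\big)+O(h^2).
\]
If $x_N=y$ with bounded cost for arbitrarily large $N$, then $G(y)=G(x_0)$. This
proves the first claim.

At a state of rest, $X_0G=M^T\Delta M$. If this is nonzero, $G$ is a nonconstant
analytic function on the leaf, so its level sets are null. For both potentials,
any attitude with $\gamma_1=0$ and $\gamma_2\gamma_3\ne0$ makes $M$ a nonzero
multiple of $e_1$, and then $M^T\Delta M\ne0$.
\end{proof}

Together with Proposition~\ref{prop:exact} and Theorem~\ref{thm:main}, this gives a
classification.

\begin{corollary}
Let the principal moments be distinct. The integrator~\eqref{eq:lgvi} is
geometrically exact, equivalently convergent for the problem of~\cite{LLM}, for
every analytic potential if and only if the range of $B$ is not a principal axis.
\end{corollary}

\subsection{Numerical properties}

The integrator in Theorem~\ref{thm:div} stays on $\SO$, and its unforced step is
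symplectic. These properties therefore do not imply convergence. Nor is
symplecticity needed: when there is a single leaf, every integrator on
$\SO\times\R^3$ is exact.

Suppose instead that an explicit Runge--Kutta method is applied to the free body
on $\R^{3\times3}\times\R^3$. The matrix $RR^T$ is constant on each leaf. In a
steady rotation about a principal axis, one step multiplies $R$ by
$\pi(hS(\Omega))$, where $\pi$ is a nonconstant polynomial. Since $|\pi(i\theta)|$
is not identically one, the method is not exact. With a torque limit and all nine
terminal entries imposed, it suffers the gap~\eqref{eq:gap}, whatever its order.

The failure concerns terminal conditions that are imposed tightly.
By~\eqref{eq:miss}, the gap persists for large $N$ under any terminal tolerance of
size $o(h^{d-1})$. Looser tolerances, as in~\cite{Mord}, or the omission of
dependent terminal conditions, lead to different discrete problems, to which the
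necessity statement does not apply.

The exceptional null set in Theorem~\ref{thm:main} cannot be removed in general.
For
\[
\dot x_1=u,\qquad \dot x_2=1,\qquad \dot x_3=(x_1-x_2^2)^2,
\]
the point $(T^2,T,0)$ is reached from the origin only by $u=2t$. The exact flow
with piecewise constant inputs therefore has $V_N=\infty$ there for every $N$.

\section{Conclusions}

The role of geometry in discrete optimal control with an exact terminal state has
been identified, for analytic control-affine systems and analytic one-step
integrators with one control value per step. Preservation of the accessibility
leaves is necessary and sufficient for convergence at almost all data. Sufficiency
holds with an algebraic rate, in the presence of abnormal minimizers and of state
constraints of any order.

The Lie group variational integrator on $\SO$ has this property for every analytic
potential, except possibly when the only torque acts about a principal axis. In
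that case a hidden first integral can make it diverge. For two or three
unconstrained torques under Crouch's condition, and for the pendulum maneuvers
of~\cite{LLM}, the minimum effort converges with first order.

We have not shown that the exponent $1/r$ in~\eqref{eq:rate} is optimal.
Integrators with several independent control values per step are also not treated.

\section*{Appendix}

Lemma~\ref{lem:open} is proved here. Extend $M$ smoothly to $\R^{3\times3}$, and
write~\eqref{eq:rb} as $\dot x=f_0(x)+(0,Bu)$. Under the assumed bounds, $x$ is
bounded in $H^1$, and $E$ is smooth on $L^2$ with bounded derivatives up to order
three. Let $A(t)=Df_0(x(t))$, and let $\Phi(t)$ be its transition matrix from $t$
to $T$. Then $A$ is bounded in $H^1$, and $\Phi$ is uniformly Lipschitz. For a
torque $\tau$, put
\[
\Lambda\tau=\int_0^T\Phi(t)\,(0,\tau(t))\,dt .
\]
This vector is tangent to $\SO\times\R^3$ at $E(u)$, and we identify it with an
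element of $\R^6$. If $\xi$ is the first variation of the state caused by $v$, then
\begin{equation}\label{eq:var}
DE(u)v=\Lambda Bv,\qquad
D^2E(u)(v,v)=\int_0^T\Phi(t)\,D^2f_0(x(t))(\xi,\xi)\,dt .
\end{equation}

\paragraph{Variation with three torques:} The linearized kinematics are
$\dot\zeta=-\Omega\times\zeta+J^{-1}\delta\Pi$. Given $a\in\R^6$, choose the cubic
polynomial $\zeta(t)$ for which $(\zeta,\delta\Pi)$ equals $0$ at $t=0$ and $a$ at
$t=T$. The linearized momentum equation then defines a torque $\tau_a$, linear in
$a$, with
\[
\Lambda\tau_a=a,\qquad \|\tau_a\|_{L^2}\le C|a| .
\]
If $m=3$, the inputs $u_a=u+\delta B^{-1}\tau_a$ have the required properties, and
every state is reachable. From now on $m=2$.

\paragraph{The unactuated component:} Divide $[0,T]$ into $L$ equal intervals
$I_l$. Let $\tilde\tau_a$ be obtained from $\tau_a$ by replacing $\nu\cdot\tau_a$
with its mean $\alpha_l(a)$ on each $I_l$. Since $\Phi$ is Lipschitz, we can fix
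$L$ so that $|\Lambda\tilde\tau_a-a|\le1/6$ for $|a|\le1$.

The quadratic form $\nu\cdot q(w)$ has zero trace on $\R^3$, because $J^{-1}$ is
symmetric, and it vanishes at $w=\nu$. So it has zero trace on $\nu^\perp$.
By~\eqref{eq:crouch}, there are $w_\pm\perp\nu$ with $\nu\cdot q(w_\pm)=\pm1$.

\paragraph{Oscillating variations:} Let $\omega$ be a large integer. For each $l$
and each sign, put $\psi_l^\pm=w_\pm\phi$, where
\[
\phi(t)=\sqrt2\sum_{j=1}^8c_j\sin(2\pi j\omega Lt/T)\ \text{ on }I_l,\qquad
\phi=0\ \text{ elsewhere},\qquad \sum_jc_j^2=1 .
\]
Define $v_l^\pm$ by $Bv_l^\pm=\dot\psi_l^\pm$. The conditions
$\Lambda Bv_l^\pm=0$ and $\langle u,v_l^\pm\rangle_{L^2}=0$ are seven homogeneous
linear equations in eight unknowns. We choose the $c_j$, separately for each $l$
and sign, to satisfy them. For any such choice, $\phi$ is bounded by $4$, and on
$I_l$ the functions $\phi$ and $\phi^2-1$ have primitives of size $O(1/\omega)$.

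With the sign on $I_l$ taken to be that of $\alpha_l(a)$, set
\[
\psi_a=\sum_l|\alpha_l(a)|^{1/2}\psi_l^\pm,\qquad Bv_a=\dot\psi_a,\qquad
\theta_a=|\alpha_l(a)|\,q(w_\pm)\ \text{ on }I_l .
\]
These depend continuously on $a$. They satisfy $DE(u)v_a=0$,
$\langle u,v_a\rangle_{L^2}=0$ and $\nu\cdot\theta_a=\nu\cdot\tilde\tau_a$.

The first variation caused by $v_a$ is $\xi=(0,\psi_a)+\tilde\xi$, where
\[
\dot{\tilde\xi}=A\tilde\xi+A\,(0,\psi_a),\qquad\tilde\xi(0)=0 .
\]
Integration by parts gives $\tilde\xi=O(1/\omega)$ uniformly. The second derivative
of $f_0$ in the direction $(0,\psi)$ is $(0,2q(\psi))$. So~\eqref{eq:var} and a
further integration by parts give
\[
\tfrac12D^2E(u)(v_a,v_a)=\Lambda q(\psi_a)+O(1/\omega)=\Lambda\theta_a+O(1/\omega).
\]
Fix $\omega$ so that this error contributes at most $1/6$ in the coordinates at
$E(u)$. The choice is uniform in $x_0$, $u$ and $a$.

\paragraph{The family $u_a$:} Since $\tilde\tau_a-\theta_a$ is orthogonal to $\nu$,
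it equals $Bv_a'$ for some input $v_a'$. Put
\[
u_a=u+\sqrt\delta\,v_a+\delta v_a' .
\]
The terms of order $\sqrt\delta$ vanish in both $E$ and $\Jc$. Taylor's formula
gives
\[
|E(u_a)-\delta a|\le\delta/3+O(\delta^{3/2}),\qquad \Jc(u_a)=\Jc(u)+O(\delta).
\]
These are the required estimates for small $\delta$.

\paragraph{Density:} Any two states are joined in a given time by a smooth motion
of the fully actuated body, with some torque $\tau$. Replace $\nu\cdot\tau$ by its
means on a fine partition. By (F3), the resulting torque $\tilde\tau$ leads as
close to the target as we wish. Form $\psi$ and $\theta$ from these means as above,
now with $c_1=1$, and apply the input given by $Bu=\dot\psi+\tilde\tau-\theta$.
Since $f_0$ is quadratic in $\Pi$, the curve $\tilde x=x-(0,\psi)$ satisfies
\[
\dot{\tilde x}=f_0(\tilde x)+Df_0(\tilde x)\,(0,\psi)
+\big(0,\;q(\psi)-\theta+\tilde\tau\big).
\]
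As $\omega\to\infty$, both $\psi$ and $q(\psi)-\theta$ tend weakly to zero. By
(F3), $\tilde x$ converges uniformly to the motion with torque $\tilde\tau$. Since
$\psi$ vanishes at both end times, the reachable states are dense. \qed

\end{document}
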